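# Proximal Operator Unfolding with Optimal Signature Length for Massive Connectivity in IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded proximal networks with the minimax concave penalty (MCP) are known to converge linearly, with no false positive at any layer, in joint activity detection and channel estimation (JADCE). With signatures of length $L$, these guarantees admit only $s=O(\sqrt L)$ active devices, and they do not improve with the number $M$ of antennas. We remove both restrictions for networks that apply the MCP operator to whole rows. For arbitrary signatures, we derive a contraction factor that benefits from channel diversity. For Gaussian and binary signatures, we prove linear convergence with no false positive at any layer whenever $s\le(1-\rho)L$ and $L\ge C_\rho\psi\log N$. Here $\rho>0$ is arbitrary, $N$ is the number of devices, and $\psi\in[1,s]$ measures the overlap of the channel directions. Under Rayleigh fading with arbitrary path losses, $O(\log N)$ antennas therefore support any fixed load $s/L<1$. No estimator can recover the channels at a load above one. For matched-filter weights and large $N$, we show that the term $\psi\log N$ is necessary as well.

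## I. Introduction

An Internet of Things (IoT) cell may contain a very large number of devices, few of which have data at any given moment. Under grant-free random access, these devices transmit without being scheduled. The base station (BS) must then identify them and estimate their channels from a superposition of signatures. This is the JADCE problem. Since packets are short, the signature length $L$ should be as close as possible to the number $s$ of active devices.

JADCE is an instance of joint sparse recovery, where multiple antennas are known to help. The authors in [1] showed that group LASSO needs $L$ of order $\psi\log N$, where $\psi$ is a sparsity-overlap function, assuming $s<L/2$. Rank-aware pursuits succeed without noise when $L\ge Cs(1+\log N/r)$, where $r$ is the rank of the signal [2]. Subspace methods reach $L=s+1$ at full rank [3], [4]. Message passing with James–Stein shrinkage approaches $L=s$ in the proportional large-system limit as $M$ grows [5]. Proximal gradient methods with decreasing thresholds converge linearly under restricted eigenvalue conditions [6], [7]. Those analyses use $L$ of order $s\log N$ and allow false positives.

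Unfolding turns a proximal iteration into a network with trainable parameters [8]. Linear convergence under a coherence condition was proved for vectors in [9], [10] and for group-sparse matrices in [11]. Zou, Zhou, Shi and Chen [12] introduced the MCP network LPOMCP-GS and proved that it converges linearly without false positives. Their convergence proof requires

$$\phi\,(s\sqrt M+s-1)<1, \tag{1}$$

where $\phi$ is the generalized coherence. The authors in [13] applied the MCP operator to rows instead of entries, added momentum, and relaxed (1) to $(2s-1)\phi<1$. When $N\ge 2L$, the coherence is at least of order $L^{-1/2}$. The two results are thus limited to $s=O(\sqrt{L/M})$ and $s=O(\sqrt L)$, respectively.

This paper shows that the row-wise MCP network keeps both properties up to the identifiability limit. Theorem 1 covers arbitrary signatures under a condition weaker than those of [12], [13]. Theorem 2, the main result, covers random signatures. Under Rayleigh fading and for $L\ge C_\rho\log N$, it admits

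$$s\le\min\Big\{(1-\rho)L,\ \frac{LM}{C_\rho\log N}\Big\}.$$

Theorem 3 gives the corresponding lower bounds. The threshold $L\approx s$ is known for the other algorithms mentioned above. What is new is that a plain proximal network attains it at finite size, with noise, and with no false positive at any layer. It needs no subspace estimate, Onsager correction or knowledge of the path losses.

## II. System Model and Problem Formulation

### A. System Model

A BS with $M$ antennas serves $N\ge\max\{L,3\}$ devices and receives

$$Y=SX^\star+Z\in\mathbb C^{L\times M}.$$

Column $\mathbf s_n$ of $S\in\mathbb C^{L\times N}$ is the signature of device $n$, and $Z$ is noise. Row $X^\star_n$ is the channel of device $n$ if it is active, and zero otherwise. The set of nonzero rows is $\Omega=\operatorname{supp}(X^\star)$, and $s=|\Omega|\ge1$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(U^{\mathsf H}V)$, and $X_K$ for the rows of $X$ indexed by $K$.

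Let $\bar X\in\mathbb C^{s\times M}$ have rows $X_n^\star/\|X_n^\star\|$, $n\in\Omega$. Following [1], define

$$\psi(X^\star)=\|\bar X\|^2,\qquad \max\{1,s/M\}\le\psi(X^\star)\le s .$$

This quantity does not depend on the received powers. For every diagonal matrix $D$,

$$\|DX^\star\|\le\sqrt{\psi(X^\star)}\,\max_n|D_{nn}|\,\|X_n^\star\|. \tag{2}$$

Under independent Rayleigh fading, the rows of $\bar X$ are independent and uniform on the unit sphere. The norm bound for matrices with independent sub-Gaussian rows [14, Thm. 5.39] then gives, for an absolute constant $C$,

$$\psi(X^\star)\le C(1+s/M)\quad\text{with probability at least }1-2e^{-(s+M)}. \tag{3}$$

### B. Problem Formulation

The MCP [15] is $g_\eta(t)=t-\eta t^2$ for $0\le t\le 1/(2\eta)$, and $g_\eta(t)=1/(4\eta)$ for larger $t$. When $2\theta\eta<1$, the minimizer of $\theta g_\eta(\|x\|)+\frac12\|x-u\|^2$ is

$$P_{\theta,\eta}(u)=\begin{cases}0,&\|u\|\le\theta,\\[2pt] \dfrac{\|u\|-\theta}{1-2\theta\eta}\,\dfrac{u}{\|u\|},&\theta<\|u\|\le\frac1{2\eta},\\[6pt] u,&\|u\|>\frac1{2\eta}.\end{cases}$$

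In particular,

$$P_{\theta,\eta}(u)=\lambda u\quad\text{for some }\lambda\in[0,1]\text{ with }(1-\lambda)\|u\|\le\theta. \tag{4}$$

We study the LPOMCP-GS recursion

$$X^{k+1}=P_{\theta_k,\eta_k}\big(X^k+B^k(Y-SX^k)\big),\qquad X^0=0, \tag{5}$$

where the operator acts on each row, as in [13]. We use complex rows, so each device forms one group. The goal is to find parameters for which $\operatorname{supp}(X^k)\subseteq\Omega$ for every $k$ and the error decreases geometrically to the noise level.

## III. Unfolding Structures and Their Convergence

This section gives two parameter choices for (5) and then examines whether the resulting signature length can be reduced. All proofs are in the Appendix.

### A. Unfolding Structure I: Arbitrary Signatures

Fix $B$ such that $\Gamma=BS-I$ has zero diagonal, and let $\phi=\max_{i,j}|\Gamma_{ij}|$. Define

$$\delta=\max_{|K|\le s}\|\Gamma_{K,K}\|\le(s-1)\phi,\qquad \nu=\max_{n,\ |K|\le s}\|\Gamma_{n,K}\|\le\sqrt s\,\phi .$$

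Given $\mu>0$, $\epsilon\ge0$ and $\psi\in[1,s]$, put

$$\kappa=\min\{\sqrt s,2\sqrt\psi\},\qquad q=\delta+\kappa\nu,$$

$$e_0=\mu\sqrt\psi,\qquad e_{k+1}=qe_k+(1+\kappa)\|B\|\epsilon .$$

**Theorem 1.** *Suppose $q<1$. Take $B^k=B$, $\theta_k=\nu e_k+\|B\|\epsilon$, and any $\eta_k>0$ with $2\theta_k\eta_k<1$. Let $X^\star$ be any matrix with at most $s$ nonzero rows, $\max_n\|X_n^\star\|\le\mu$ and $\psi(X^\star)\le\psi$, and let $\|Z\|\le\epsilon$. Then for all $k$ we have $\operatorname{supp}(X^k)\subseteq\operatorname{supp}(X^\star)$ and*

$$\|X^k-X^\star\|_F\le\sqrt{s\psi}\,\mu\,q^k+\frac{\sqrt s\,(1+\kappa)\|B\|}{1-q}\,\epsilon .$$

The theorem holds equally in the real-valued model of [12], [13]. Its contraction factor satisfies

$$q\le\min\big\{(2s-1)\phi,\ \delta+2\phi\sqrt{s\psi}\big\}.$$

The first bound recovers the condition of [13]. Under (3) with $M\le s$, the second is $\delta+O(\phi s/\sqrt M)$, where $\delta$ is an isometry-type constant. Thus $\sqrt M$ now divides the term $\phi s$, which it multiplies in (1).

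### B. Unfolding Structure II: Random Signatures

We now use the matched filter $S^{\mathsf H}$ as the weight matrix and lower the threshold in stages, as in [6], [7]. Fix a margin $\rho\in(0,1)$, a small constant $c>0$, an amplitude bound $\mu>0$ and a noise bound $\epsilon\ge0$. Set

$$\gamma=\frac{c^2}{\log N},\qquad T=\lceil\gamma^{-2}\rceil,\qquad p=1-\frac\rho8,\qquad \tau_*=\frac{\epsilon}{c\sqrt L},$$

$$\tau_k=\Big(\frac\mu c+\tau_*\Big)p^{\lfloor k/T\rfloor},\qquad B^k=\gamma S^{\mathsf H},\qquad\theta_k=\gamma\tau_k,\qquad\eta_k=\frac1{4\theta_k}. \tag{6}$$

Let $k_*$ be the first index with $\tau_{k_*}<\tau_*$, so that $k_*=\infty$ if $\epsilon=0$. The network executes the layers $k<k_*$, and we put $X^k=X^{k_*}$ for larger $k$. These parameters depend on neither $s$ nor $\psi(X^\star)$.

**Theorem 2.** *For every $\rho\in(0,1)$ there are constants $c,C_\rho>0$ with the following property. Let the entries of $\sqrt L\,S$ be i.i.d. $\mathcal{CN}(0,1)$, or i.i.d. uniform on $\{\pm1\}$. Let $X^\star$ and $Z$ be fixed, with $\max_n\|X_n^\star\|\le\mu$ and $\|Z\|_F+\sqrt{\log N}\,\|Z\|\le\epsilon$. Suppose that*

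$$s\le(1-\rho)L,\qquad \psi(X^\star)\log N\le c^2L. \tag{7}$$

*Then, with probability at least $1-N^{-2}$, the network (5)–(6) satisfies, simultaneously for all $k\ge0$,*

$$\operatorname{supp}(X^k)\subseteq\Omega,\qquad\|X^k-X^\star\|_F\le C_\rho\sqrt L\,\mu\exp\Big(-\frac{k}{C_\rho\log^2N}\Big)+C_\rho\,\epsilon. \tag{8}$$

By conditioning, Theorem 2 applies to any channels and noise that are independent of the signatures. It assumes no lower bound on the received powers, and every device whose channel norm exceeds the error bound in (8) is detected. Three consequences follow.

- **Arbitrary channels.** Since $\psi(X^\star)\le s$, a length of order $s\log N$ always suffices. The conditions of [12] and [13] need lengths of order $Ms^2$ and $s^2$.
- **Rayleigh fading.** By (3), it suffices that $L\ge s/(1-\rho)$ and $L\ge Cc^{-2}(1+s/M)\log N$. Once $M$ and $s$ exceed a large enough multiple of $\log N$, only the first condition remains.
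- **Gaussian noise.** With noise variance $\sigma^2$ and $M\ge\log N$, one may take $\epsilon=O(\sigma\sqrt{LM})$ with high probability. At constant load, this is the order of the error of least squares with $\Omega$ known.

Unlike Theorem 1, Theorem 2 holds with high probability for each signal rather than uniformly over signals. It also spends $O(\log^2N)$ layers on each constant-factor reduction of the error.

### C. Optimality of the Signature Length

Call a network *matched* if its weights are scalar multiples of $S^{\mathsf H}$. The scalars and the parameters $\theta_k,\eta_k$ are arbitrary and may even depend on the data.

**Theorem 3.** *Let $Z=0$.*

*(a) If $s>L$ and the active rows are i.i.d. $\mathcal{CN}(0,I_M)$, then for any fixed $S$, every estimator satisfies $\mathbb E\|\hat X-X^\star\|_F^2\ge(1-L/s)\,\mathbb E\|X^\star\|_F^2$, even if it is given $\Omega$.*

*For (b) and (c), let $C_0$ be a sufficiently large absolute constant. Let $S$ be Gaussian as in Theorem 2, let $X^\star$ be fixed, and suppose $s\le L$ and $N\ge L^{C_0}$. Each statement holds with probability at least $1-C_0/L$.*

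*(b) If the active rows have equal norms and $\psi(X^\star)\log N\ge C_0L$, then every matched network (5) either stays at zero or has a false positive in its first nonzero iterate.*

*(c) If all entries of the active rows have equal modulus, $M\le L$ and $s\log N\ge C_0L$, then the same is true of every matched network with the entrywise activation of [12].*

Part (a) shows that the limiting load one in (7) is sharp. Part (b) shows that the second condition in (7) has the right order. Part (c) shows why the activation must act on rows. For example, if the active rows form an $s\times s$ Fourier matrix, then $\psi(X^\star)=1$, yet the entrywise matched network needs $L$ of order $s\log N$.

## IV. Conclusions

We extended the linear convergence and no-false-positive guarantees for MCP unfolding from $O(\sqrt L)$ to $(1-\rho)L$ active devices, for random signatures and logarithmically many antennas under Rayleigh fading. We also proved corresponding lower bounds on the signature length. The guarantees concern explicit parameters, so they do not describe the outcome of training, and the constants have not been optimized. We do not know whether the factor $\log^2N$ in the depth can be removed.

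## Appendix

### A. Proof of Theorem 1

Let $E^k=X^\star-X^k$. We show by induction that $\operatorname{supp}(X^k)\subseteq\Omega$ and $\|E^k\|\le e_k$. The case $k=0$ follows from (2).

The input of the activation at layer $k$ is $U=X^\star+W$, where $W=\Gamma E^k+BZ$. Since $E^k$ is supported on $\Omega$,

$$\|W_n\|\le\nu e_k+\|B\|\epsilon=\theta_k\ \text{ for all }n,\qquad\|W_\Omega\|\le\delta e_k+\|B\|\epsilon .$$

Hence all rows outside $\Omega$ are set to zero.

By (4), $X^{k+1}_\Omega=\Lambda U_\Omega$ for a diagonal matrix $\Lambda$ with entries $\lambda_n\in[0,1]$. Therefore

$$E^{k+1}_\Omega=(I-\Lambda)U_\Omega-W_\Omega=(I-\Lambda)X^\star_\Omega-\Lambda W_\Omega .$$

In the first expression, $\|(I-\Lambda)U_\Omega\|\le\sqrt s\,\theta_k$. In the second,

$$(1-\lambda_n)\|X^\star_n\|\le(1-\lambda_n)\|U_n\|+\|W_n\|\le2\theta_k,$$

so (2) gives $\|(I-\Lambda)X^\star_\Omega\|\le2\sqrt\psi\,\theta_k$. Taking the better bound,

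$$\|E^{k+1}\|\le\kappa\theta_k+\delta e_k+\|B\|\epsilon=e_{k+1}.$$

Solving the recursion for $e_k$ and using $\|E^k\|_F\le\sqrt s\,\|E^k\|$ completes the proof. ∎

### B. Proof of Theorem 2

We run the network on the true support and then show that no other row would have been activated. This use of independence goes back to the analysis of matching pursuit in [16] and also underlies [1]. The main work is to control two norms of the residual along a nonconvex trajectory: its Frobenius norm with leading constant one, and its much smaller spectral norm.

Let $A$ consist of the columns of $S$ indexed by $\Omega$, and let $A_K$ consist of those indexed by $K\subseteq\Omega$. Identify $X^\star$ with $X^\star_\Omega$, and write $\psi=\psi(X^\star)$. In this proof, $X^k\in\mathbb C^{s\times M}$ denotes the restricted iteration

$$R^k=Y-AX^k,\qquad U^k=X^k+\gamma A^{\mathsf H}R^k,\qquad X^{k+1}=P_{\theta_k,\eta_k}(U^k),\qquad X^0=0 .$$

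A *stage* is a block of $T$ executed layers with a common level $\tau_k=\tau$ and threshold $\theta=\gamma\tau$. Because $\eta=1/(4\theta)$, we have $0\le g_\eta\le\theta$, and the activation leaves rows of norm at least $2\theta$ unchanged.

The constants $C,C_1,C_2,C_3\ge1$ depend only on $\rho$, and $C$ may change from line to line. **None of them depends on $c$**, which is taken sufficiently small at the end. For $k<k_*$, the hypotheses give

$$\gamma\le c^2,\qquad 1\le\psi\le\gamma L,\qquad\|Z\|_F\le c\,\tau_k\sqrt L,\qquad\|Z\|\le\tau_k\sqrt{\gamma L}. \tag{9}$$

We use the following concentration inequality [17, Thm. 2.1]. If $\xi$ has i.i.d. entries from either of the two laws, then for every fixed matrix $W$ and every $t\ge0$,

$$\mathbb P\big(\,\big|\|W\xi\|-\|W\|_F\big|>t\|W\|\,\big)\le2e^{-c_0t^2}, \tag{10}$$

where $c_0>0$ is absolute. The complex case follows by separating real and imaginary parts.

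For $J\subseteq\Omega$, let $\Pi_J$ be the orthogonal projector onto the orthogonal complement of the range of $A_J$.

**Lemma 1.** *There are $\alpha\in(0,1]$ and $c_1>0$ depending only on $\rho$, and an absolute $\beta\ge1$, such that the following hold with probability at least $1-Ce^{-c_1L}$. First,*

$$\alpha\|x\|\le\|Ax\|\le\beta\|x\|\quad\text{for all }x. \tag{11}$$

*Second, for all $I\subseteq K\subseteq\Omega$, with $J=\Omega\setminus K$ and $W=\Pi_J(A_{K\setminus I}X^\star_{K\setminus I}+Z)$,*

$$\|\Pi_JA_KX_K^\star\|_F\ge\sqrt{1-|J|/L}\;\|X_K^\star\|_F-C\|X_K^\star\|, \tag{12}$$

$$|\langle A_IX_I^\star,W\rangle|\le C\|X_I^\star\|_F\|W\|. \tag{13}$$

*Proof.* For a unit vector $x$, (10) gives $\mathbb P(\|Ax\|>1+t)\le2e^{-c_0t^2L}$. A $\frac12$-net of the unit sphere with at most $25^s$ points yields the upper bound in (11), with failure probability at most $2e^{-L}$. This uses only $s\le L$.

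For binary entries, the lower bound follows from [18, Thm. 1.1], which states that

$$\mathbb P\big(\sigma_{\min}(\sqrt LA)\le t(\sqrt L-\sqrt{s-1})\big)\le(C't)^{L-s+1}+e^{-c'L}$$

with absolute constants $C',c'>0$.

For Gaussian entries, $L\|Ax\|^2$ has the Gamma$(L,1)$ law, so $\mathbb P(\|Ax\|\le2\alpha)\le(4e\alpha^2)^L$. Take an $(\alpha/\beta)$-net with at most $(3\beta/\alpha)^{2s}$ points. The union bound is at most $(36e\beta^2\alpha^{2\rho})^L$, which is below $e^{-L}$ for small $\alpha$. Together with the upper bound, this proves (11).

For (12), condition on $A_J$. The linear map from the entries of $\sqrt LA_K$ to $\Pi_JA_KX_K^\star$ has matrix $L^{-1/2}(X_K^\star)^{\mathsf T}\otimes\Pi_J$. Its Frobenius norm is at least $\sqrt{1-|J|/L}\,\|X_K^\star\|_F$, and its spectral norm is at most $\|X_K^\star\|/\sqrt L$.

For (13), condition on $A_{\Omega\setminus I}$, which fixes $W$. Then $\operatorname{tr}(W^{\mathsf H}A_IX_I^\star)$ is a linear form in the entries of $\sqrt LA_I$. Its coefficient vector has norm at most $\|X_I^\star\|_F\|W\|/\sqrt L$.

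In both cases apply (10) with $t=C\sqrt L$, and take a union bound over the at most $3^L$ pairs $(I,K)$. ∎

From now on, fix $A$ satisfying (11)–(13). The next lemma bounds the residual at every approximately stationary point.

**Lemma 2.** *Let $\tau>0$, $K\subseteq\Omega$ and $R=Y-AX$. Suppose that $A^{\mathsf H}R=V+\Delta$, where $V$ vanishes outside $K$ and*

$$\max_n\|V_n\|\le\tau,\qquad\|\Delta\|_F\le\zeta,\qquad\|X_K\|_F\le\zeta .$$

*Put $h=\tau\sqrt\psi+\|Z\|+\zeta$. Then*

$$\|R\|\le Ch,\qquad\|R\|_F\le\tau\sqrt s+C(h+\|Z\|_F).$$

*Proof.* Let $J=\Omega\setminus K$ and $\Pi=\Pi_J$. By (11),

$$\|R-\Pi R\|_F\le\|A_J^{\mathsf H}R\|_F/\alpha\le\zeta/\alpha.$$

Also $\Pi R=\Pi Y-\Pi A_KX_K$. Hence

$$\|R-\Pi Y\|_F\le C\zeta. \tag{14}$$

It follows that for every $I\subseteq K$,

$$\langle A_IX_I^\star,\Pi Y\rangle\le\tau\sum_{n\in I}\|X_n^\star\|+C\zeta\|X_I^\star\|_F. \tag{15}$$

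Moreover, (11) gives

$$\|\Pi A_IX_I^\star\|_F=\min_Q\|A_IX_I^\star+A_JQ\|_F\ge\alpha\|X_I^\star\|_F. \tag{16}$$

*Spectral norm.* Take $I=\{n\in K:\|X_n^\star\|>2\tau/\alpha^2\}$. By (2), $\|X^\star_{K\setminus I}\|\le2\tau\sqrt\psi/\alpha^2$. The matrix $W$ of Lemma 1 therefore satisfies $\|W\|\le Ch$. Since $\Pi Y=\Pi A_IX_I^\star+W$, inequalities (13), (15) and (16) give

$$\alpha^2\|X_I^\star\|_F^2-Ch\|X_I^\star\|_F\le\langle A_IX_I^\star,\Pi Y\rangle\le\frac{\alpha^2}2\|X_I^\star\|_F^2+C\zeta\|X_I^\star\|_F .$$

Thus $\|X_I^\star\|_F\le Ch$, and so $\|X_K^\star\|\le Ch$. As $\Pi Y=\Pi(A_KX_K^\star+Z)$, (14) yields $\|R\|\le Ch$.

*Frobenius norm.* Let $u=\|\Pi A_KX_K^\star\|_F$. Since $s\le L$, we have $|K|=s-|J|\le s(1-|J|/L)$. By Cauchy–Schwarz and (12),

$$\sum_{n\in K}\|X_n^\star\|\le\sqrt s\,\sqrt{1-|J|/L}\,\|X_K^\star\|_F\le\sqrt s\,(u+Ch).$$

Now (15) and (16) with $I=K$ give

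$$u^2=\langle A_KX_K^\star,\Pi Y\rangle-\langle\Pi A_KX_K^\star,Z\rangle\le\tau\sqrt s\,(u+Ch)+C(\zeta+\|Z\|_F)\,u .$$

Either $u\le\tau\sqrt s$, or division by $u$ gives $u\le\tau\sqrt s+C(h+\|Z\|_F)$. Finally, $\|R\|_F\le u+\|Z\|_F+C\zeta$ by (14). ∎

The iterates need not be close to stationary at every layer. We therefore show that neither norm can grow much within a stage. The first inequality below is the usual descent estimate. The second requires a separate argument, because the activation couples the antennas.

**Lemma 3.** *Consider a stage with level $\tau$ that starts at layer $k_0$. For $k_0\le k\le k'\le k_0+T$,*

$$\|R^{k'}\|_F^2+\frac1{2\gamma}\sum_{j=k}^{k'-1}\|X^{j+1}-X^j\|_F^2\le\|R^k\|_F^2+2\gamma s\tau^2, \tag{17}$$

$$\|R^{k'}\|\le\|R^k\|+C\tau\sqrt{\gamma s}. \tag{18}$$

*Proof.* For small $c$ we have $\gamma\beta^2\le\frac12$. Let $G(X)=\tau\sum_ng_\eta(\|X_n\|)$, so that $0\le G\le\gamma s\tau^2$. Put $D=X^{j+1}-X^j$. Comparing $X^{j+1}$ with $X^j$ in the minimization that defines the activation gives

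$$G(X^{j+1})-\langle D,A^{\mathsf H}R^j\rangle+\frac{\|D\|_F^2}{2\gamma}\le G(X^j).$$

Expanding the square gives

$$\tfrac12\|R^{j+1}\|_F^2\le\tfrac12\|R^j\|_F^2-\langle D,A^{\mathsf H}R^j\rangle+\tfrac{\beta^2}2\|D\|_F^2 .$$

Hence $\frac12\|R^j\|_F^2+G(X^j)$ decreases by at least $\|D\|_F^2/(4\gamma)$ at layer $j$. Summing over $j$ proves (17).

For (18), fix a unit vector $v\in\mathbb C^M$. Let $\mathcal T$ denote entrywise complex soft thresholding at level $2\theta$, and define the auxiliary vectors

$$z^j=\mathcal T(X^jv),\qquad r^j=Yv-Az^j .$$

Then $r^j=R^jv+A(X^jv-z^j)$ and $\|X^jv-z^j\|\le2\theta\sqrt s$.

For each row $n$, either $X_n^{j+1}=U_n^j$, or both of these rows have norm below $2\theta$. In the latter case $\mathcal T$ sends both $X_n^{j+1}v$ and $U_n^jv$ to zero. Consequently,

$$z^{j+1}=\mathcal T(U^jv)=\mathcal T(X^jv+\gamma A^{\mathsf H}R^jv).$$

The map $\mathcal T$ is the proximal operator of a convex function, so it is firmly nonexpansive. Thus $d=z^{j+1}-z^j$ satisfies $\|d\|^2\le\gamma\langle d,A^{\mathsf H}R^jv\rangle$. It follows that

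$$\begin{aligned}\|r^{j+1}\|^2-\|r^j\|^2&=-2\langle d,A^{\mathsf H}r^j\rangle+\|Ad\|^2\\&\le-\|d\|^2/\gamma+4\beta^2\theta\sqrt s\,\|d\|\\&\le4\beta^4\gamma\theta^2s .\end{aligned}$$

There are at most $T\le2\gamma^{-2}$ steps and $\theta=\gamma\tau$, so $\|r^{k'}\|^2\le\|r^k\|^2+8\beta^4\gamma\tau^2s$. Therefore

$$\|R^{k'}v\|\le\|R^kv\|+4\beta\gamma\tau\sqrt s+3\beta^2\tau\sqrt{\gamma s}.$$

Taking the supremum over $v$ proves (18). ∎

We now prove the theorem in three steps.

**Step 1: Residual bounds at every layer.** We claim that if a stage has level $\tau$ and starts at layer $k_0$, then

$$\|R^{k_0}\|_F\le(1-\rho/4)\,\tau\sqrt L,\qquad\|R^{k_0}\|\le2C_1\tau\sqrt{\gamma L}, \tag{19}$$

where $C_1$ is fixed below.

For the first stage, $R^0=Y$ and $\mu\le c\tau_0$. By (2) and (9),

$$\|Y\|_F\le(\beta+1)c\,\tau_0\sqrt L,\qquad\|Y\|\le(\beta c+1)\tau_0\sqrt{\gamma L}.$$

So (19) holds for small $c$.

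Suppose the first inequality in (19) holds for a given stage. By (17), the squared increments over this stage sum to at most $4\gamma\tau^2L$. Since $T\ge\gamma^{-2}$, there is a layer $k$ in the stage at which

$$\Delta=(X^{k+1}-X^k)/\gamma\quad\text{satisfies}\quad\|\Delta\|_F\le2\tau\sqrt{\gamma L}.$$

Let $V=(U^k-X^{k+1})/\gamma$ and $K=\{n:\|U_n^k\|<2\theta\}$. Then $A^{\mathsf H}R^k=V+\Delta$. The matrix $V$ vanishes outside $K$, and its rows have norm at most $\tau$ by (4). Also,

$$\|X_K^k\|_F\le\|X_K^{k+1}\|_F+\gamma\|\Delta\|_F\le2\theta\sqrt s+\gamma\|\Delta\|_F\le4\tau\sqrt{\gamma L}.$$

Lemma 2 thus applies to $X^k$ with $\zeta=4\tau\sqrt{\gamma L}$, and $h\le6\tau\sqrt{\gamma L}$ by (9). Lemma 3 carries its conclusions from layer $k$ to the end of the stage. Using $\sqrt s\le(1-\rho/2)\sqrt L$ and $\sqrt\gamma\le c$, we obtain

$$\|R^{k_0+T}\|_F\le(1-\rho/2+C_1c)\,\tau\sqrt L,\qquad\|R^{k_0+T}\|\le C_1\tau\sqrt{\gamma L}.$$

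This fixes $C_1$. The definition is not circular, because the second inequality in (19) has not been used. If $C_1c\le\rho/8$, then (19) holds at layer $k_0+T$ with level $p\tau$. This proves the claim.

Applying Lemma 3 from the start of each stage, we get for small $c$, all $k<k_*$ and $j\in\{k,k+1\}$,

$$\|R^j\|_F\le(1-\rho/8)\,\tau_k\sqrt L,\qquad\|R^j\|\le C_2\tau_k\sqrt{\gamma L}. \tag{20}$$

With $E^j=X^\star-X^j$, we have $R^j=AE^j+Z$. Hence, for the same $j$ and $k$,

$$\|E^j\|_F\le2\tau_k\sqrt L/\alpha. \tag{21}$$

For $k<k_*$, substituting (6) into (21) gives the error bound in (8). If $k_*$ is finite, then $\tau_{k_*-1}<\tau_*/p$, so $\|E^{k_*}\|_F\le C\epsilon/c$. It remains to show that the full network coincides with the restricted iteration.

**Step 2: Few layers can produce a false positive.** Call a layer $k<k_*$ *critical* if $\|R^k\|_F>\tau_k/2$. We show that at most $L^5$ layers are critical, even if $k_*=\infty$.

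Write $X^{k+1}=\Lambda U^k$ as in (4). Then

$$E^{k+1}=(I-\Lambda)X^\star+\Lambda\big((I-\gamma A^{\mathsf H}A)E^k-\gamma A^{\mathsf H}Z\big).$$

If $\lambda_n<1$, then $\|X_n^{k+1}\|\le2\theta_k$, and (21) gives $\|X_n^\star\|\le C_3\tau_k\sqrt L$.

Consider the $s+1$ numbers $\|Z\|_F$ and $\|X_n^\star\|$, $n\in\Omega$. Let $b_k$ be the sum of those that do not exceed $C_3\tau_k\sqrt L$. By (9), $\|Z\|_F$ is always included. We obtain

$$\|E^{k+1}\|_F\le(1-\gamma\alpha^2)\|E^k\|_F+b_k .$$

Each of the $s+1$ numbers contributes to $\sum_kb_k/\tau_k$ a geometric series over the stages, with total at most $8C_3T\sqrt L/\rho$. Hence

$$\sum_{k<k_*}b_k/\tau_k\le C\gamma^{-2}L^{3/2}.$$

Put $f_k=\|E^k\|_F/(\tau_0p^{k/T})$. Then $f_0\le\sqrt s$ and $\|E^k\|_F/\tau_k\le f_k$. Since $p^{-1/T}\le e^{\gamma^2}$ and $\tau_0p^{(k+1)/T}\ge p\tau_k$, for small $c$ we have

$$f_{k+1}\le(1-\gamma\alpha^2/2)f_k+2b_k/\tau_k .$$

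Summing this recursion and using $\gamma^{-1}\le L$ from (9),

$$\sum_{k<k_*}\frac{\|R^k\|_F}{\tau_k}\le\sum_{k<k_*}\Big(\beta f_k+\frac{b_k}{\tau_k}\Big)\le C\gamma^{-3}L^{3/2}\le CL^{9/2}.$$

There are thus at most $2CL^{9/2}$ critical layers. Since $L\ge c^{-2}$, this is at most $L^5$ for small $c$.

**Step 3: No false positives.** The restricted iteration, and hence the set of critical layers, depends only on $A$, $X^\star$ and $Z$. It is independent of $\mathbf s_n$ for $n\notin\Omega$. By (10) and (20), for each such $n$ and each $k<k_*$,

$$\mathbb P\big(\|\mathbf s_n^{\mathsf H}R^k\|>\tau_k\,\big|\,A\big)\le2\exp\Big(-\frac{c_0\rho^2}{64C_2^2\gamma}\Big)\le2N^{-10}$$

when $c$ is small. A union bound over the inactive devices and the critical layers has total probability at most $2N^{-4}$.

By (10), all inactive signatures have norm at most $2$, except with probability $2Ne^{-c_0L}$. On this event, $\|\mathbf s_n^{\mathsf H}R^k\|\le\tau_k$ at every noncritical layer as well.

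Since $L\ge c^{-2}\log N$, this last failure probability and that of Lemma 1 are each at most $N^{-4}$ for small $c$. Thus, with probability at least $1-4N^{-4}\ge1-N^{-2}$,

$$\|\gamma\,\mathbf s_n^{\mathsf H}R^k\|\le\theta_k\qquad\text{for all }n\notin\Omega\text{ and }k<k_* .$$

By induction on $k$, the full network sets every inactive row to zero and agrees with the restricted iteration on $\Omega$. This proves (8). ∎

### C. Proof of Theorem 3

*(a)* The kernel of $A$ has dimension at least $s-L$. The projection of each Gaussian column of $X^\star_\Omega$ onto this kernel has mean zero and is independent of $Y$. The mean squared error is therefore at least $(s-L)M$, while $\mathbb E\|X^\star\|_F^2=sM$.

*(b)* We may assume that $L\ge C_0$ and that the active rows have unit norm. With $\psi=\psi(X^\star)$, we then have $\|X^\star\|_F=\sqrt s$ and $\|X^\star\|=\sqrt\psi$. All constants below are absolute.

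The first nonzero iterate is obtained by thresholding a multiple of $S^{\mathsf H}Y$. Its support contains every index that maximizes $\|\mathbf s_n^{\mathsf H}Y\|$. We show that such an index is inactive.

For $n\in\Omega$, the matrix $Y^{(n)}=Y-\mathbf s_nX_n^\star$ is independent of $\mathbf s_n$. By (10), except with probability $2L^{-3}$,

$$\|\mathbf s_n^{\mathsf H}Y\|\le\|\mathbf s_n\|^2+\frac{\|Y^{(n)}\|_F+C\sqrt{\log L}\,\|Y^{(n)}\|}{\sqrt L}.$$

On the event $\|A\|\le\beta$, we have $\|\mathbf s_n\|\le\beta$, $\|Y^{(n)}\|_F\le\beta\sqrt s$ and $\|Y^{(n)}\|\le\beta\sqrt\psi$. Hence, with probability $1-O(L^{-2})$,

$$\max_{n\in\Omega}\|\mathbf s_n^{\mathsf H}Y\|\le C\Big(1+\sqrt{\frac{\psi\log L}L}\Big)\le2C\sqrt{\frac{\psi\log N}{C_0L}}. \tag{22}$$

Now let $v$ be a top right singular vector of $X^\star$. By (10), $\|Yv\|\ge\sqrt\psi/2$ except with probability $2e^{-c_0L/4}$. Given $Y$, the variables $L|\mathbf s_n^{\mathsf H}Yv|^2/\|Yv\|^2$, $n\notin\Omega$, are independent standard exponentials. Their maximum is below $\frac12\log N$ with probability $(1-N^{-1/2})^{N-s}\le e^{-\sqrt N/2}$. Hence, with probability $1-O(L^{-2})$,

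$$\max_{n\notin\Omega}\|\mathbf s_n^{\mathsf H}Y\|\ge\sqrt{\frac{\psi\log N}{8L}}. \tag{23}$$

For large $C_0$, the right side of (23) is more than twice that of (22). This proves (b).

*(c)* Regard each column of $X^\star$ as a single-antenna signal. Its active rows have equal norms, and its overlap is $\psi=s$. Apply (22) and (23) to each of the $M\le L$ columns. With probability $1-O(1/L)$, in every column of $S^{\mathsf H}Y$ the largest inactive modulus exceeds twice the largest active modulus. The real or imaginary part of largest magnitude in $S^{\mathsf H}Y$ then belongs to an inactive device. The entrywise activation retains that part whenever its output is nonzero. ∎
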